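# The Cost of Kernel Tuning in Bolstered Error Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolstered resubstitution estimates the error of a classifier by spreading each training point into a Gaussian kernel, whose covariance matrix is chosen from the same training data. We ask how much accuracy this choice can cost. Consider classification rules of VC dimension $V$ and arbitrary data-driven choices of one narrow kernel per class, with condition number at most $\kappa$. In the plane, for every distribution with continuous features, the worst-case root mean-square error has exact order $\min\{1,\sqrt{V/n}+(\log^*\kappa)/n\}$, where $\log^*$ is the iterated logarithm. Consistency is guaranteed if and only if $\log^*\kappa_n=o(n)$. In particular, a single shrinking $2\times2$ covariance matrix can overfit the whole sample: it can make a rule of VC dimension one appear almost perfect on labels that are pure noise. In every dimension, tuning preserves the $n^{-1/2}$ fluctuations of plain resubstitution up to doubly exponential condition numbers, and diagonal kernels need no restriction on the condition number.

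## 1 Introduction

An error estimator that uses only the training data must correct for the optimism of the training error. Bolstered resubstitution [1] does so by replacing each training point with a kernel, so that points near the decision boundary contribute partial errors. Its success depends on the kernel, which is therefore fitted to the data, through nearest-neighbor distances [1], calibration [2], or moment and pseudo-likelihood methods [3]. The same sample then trains the classifier, selects the kernel, and evaluates the error.

Ghane and Braga-Neto [2] placed bolstering in the family of generalized resubstitution estimators, and identified tunable hyperparameters as an advantage of that family. They define Gaussian bolstering for arbitrary covariance matrices. Their consistency theorem for bolstering [2, Thm. 2] concerns spherical kernels with a particular width, continuous features, and rules of finite VC dimension that are *regular*, meaning that the decision boundaries have Lebesgue measure zero. This raises the question of whether the kernel can itself overfit. One expects that it cannot, since a covariance matrix has a fixed number of entries and the kernel shrinks to a point.

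Existing results do not settle this. The consistency conditions of Marcondes and Braga-Neto [3] involve uniform convergence of the smoothed loss, a differentiable loss, or finite VC dimension of the *smoothed* class. The classical theory of smoothed empirical processes [4, 5] works with translation-invariant classes, which a VC class need not be. Uniform-in-bandwidth theorems for kernel estimators [6] rest on entropy bounds for the family of kernels, whereas here the kernels are integrated over the decision regions.

Formally, let $S_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ be an i.i.d. sample from a distribution $\nu$ on $\mathbb R^d\times\{0,1\}$. A classification rule produces a classifier $\psi_n$ with error $\varepsilon_n=\nu(\{(x,y):\psi_n(x)\ne y\})$. A *tuning rule* produces covariance matrices $K_0,K_1$, as arbitrary measurable functions of $S_n$. The bolstered resubstitution estimator is
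$$
\hat\varepsilon_n^{\,br}=\frac1n\sum_{i=1}^n P_Z\big(\psi_n(X_i+K_{Y_i}^{1/2}Z)\ne Y_i\big),
$$
where $Z$ is a standard Gaussian vector. Let $\log^*\kappa$ be the number of applications of $\log_2$ needed to bring $\kappa$ down to at most 1.

In this paper we show that, in the plane, tuning among kernels of condition number at most $\kappa$ can corrupt the contributions of about $\log^*\kappa$ training points, and no more beyond ordinary sampling fluctuations. Theorem 1 gives the lower bound, in every dimension $d\ge2$. Theorem 2 is a maximal inequality that gives the matching upper bound for any statistic with bounded differences. Theorem 3 combines them into the exact rate and the consistency criterion. Section 4 treats higher dimensions.

The obstruction is a form of Nikodym set [7], a small set that contains almost all of a line through each point of a square. A shared kernel requires these lines to be parallel. Qualitatively, parallel lines through finitely many points are provided by Davies' covering theorem with residual sets of directions [8, 9]. We give a quantitative version by iterating a digit construction of the type used by Sawyer [10] and Keich [11]. The upper bound borrows the frequency splitting of Nagel, Stein and Wainger [12], and is related to the logarithmic bounds for directional maximal functions [13, 14]. The passage from $\log$ to $\log^*$ uses the independence of the training points. To our knowledge, both the $\log^*$ law and the maximal inequality are new.

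## 2 Definition and Properties

Throughout, $X$ has a density. Let $\mathcal A$ be the family of misclassification events that the rule can produce, at all sample sizes. The VC dimension of the rule is that of $\mathcal A$, and $V\geq1$ denotes an upper bound on it. As in [2], suprema over $\mathcal A$ are assumed measurable. The letter $C$ denotes absolute constants unless stated otherwise. Standard tools are stated in the Appendix.

Let $\mathcal K(\kappa,h)$ be the set of positive definite matrices with condition number $\operatorname{cond}(K)\le\kappa$ and largest eigenvalue at most $h^2$. Let $\nu_n$ be the standard empirical measure, and define
$$
\hat\nu_n(A)=\frac1n\sum_{i=1}^nP_Z\big((X_i+K_{Y_i}^{1/2}Z,Y_i)\in A\big),
$$
$$
\Delta_n(\kappa,h)=\sup_{K_0,K_1\in\mathcal K(\kappa,h)}\ \sup_{A\in\mathcal A}|\hat\nu_n(A)-\nu(A)|,\qquad 
\Delta_n^r=\sup_{A\in\mathcal A}|\nu_n(A)-\nu(A)|.
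$$
Every tuning rule with values in $\mathcal K(\kappa,h)$ satisfies $|\hat\varepsilon_n^{\,br}-\varepsilon_n|\le\Delta_n(\kappa,h)$.

We first separate the cost of tuning from the bias caused by smoothing. A *cube mixture* $\tilde\nu$ is a countable mixture of uniform distributions on sets $Q\times\{y\}$, where $Q$ is an axis-parallel cube. Let $\ell$ be the side of a randomly drawn component, and let $\|\nu-\tilde\nu\|=\sup_B|\nu(B)-\tilde\nu(B)|$. Define
$$
\omega(h)=\inf_{\tilde\nu}\Big\{4\|\nu-\tilde\nu\|+E\min\big(1,\,2d^{3/2}h/\ell\big)\Big\}.
$$
This depends only on $\nu$ and $h$. Since histograms approximate any density in $L^1$, we have $\omega(h)\to0$ as $h\to0$.

In the *wrapped model*, the data come from $\tilde\nu$, each point carries its cube, and $X_i+K^{1/2}Z$ is reduced modulo that cube, regarded as a torus. Smoothing then preserves the distribution exactly. Let $\tilde\Delta_n$ and $\tilde\Delta_n^r$ be the corresponding deviations from $\tilde\nu$. Then
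$$
E\Delta_n\le E\tilde\Delta_n+2\|\nu-\tilde\nu\|+E\min(1,2d^{3/2}h/\ell),\qquad
E\tilde\Delta_n^r\le E\Delta_n^r+2\|\nu-\tilde\nu\|. \tag{1}
$$
To see this, couple the samples so that each pair of points differs with probability $\|\nu-\tilde\nu\|$. Changing the sample and changing the target measure each cost at most that amount. Wrapping matters only if $h|Z|\ge\operatorname{dist}(X_i,\partial Q)$. This event does not involve $K$, and its probability given the cube is at most $2dh\,E|Z|/\ell$.

Given their cubes and labels, the points are independent and uniform on their tori. For a function $F$ on a product of $n$ tori, put
$$
T_KF(x_1,\dots,x_n)=E\,F(x_1+K^{1/2}Z_1,\dots,x_n+K^{1/2}Z_n),
$$
with independent standard Gaussian $Z_i$. For positive semidefinite $B$, the operators $(T_{tB})_{t\ge0}$ form a symmetric Markov semigroup. Stein's maximal theorem, applied $m$ times, gives
$$
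\Big\|\sup_{t_1,\dots,t_m\ge0}|T_{t_1B_1+\dots+t_mB_m}F|\Big\|_2\le C^m\|F\|_2. \tag{2}
$$

We say that $F$ has *bounded differences* if changing one argument changes its value by at most 1. This property is preserved by $T_K$ and by suprema, and it implies $\|F-EF\|_2\le\sqrt n$.

## 3 Tuned Bolstered Resubstitution Estimators

### 3.1 Overfitting with a Single Covariance Matrix

We construct a small set that captures the kernels of any $k$ points at once. The direction of the kernel is narrowed down for one point at a time. The *density* of a $\mathbb Z^d$-periodic set is its volume within the unit cube.

**Lemma 1** *Let $d\ge2$ and $k\ge1$. There are a closed $\mathbb Z^d$-periodic set $N_k$, of density at most $2^{-k}$ and with Lebesgue-null boundary, and a finite family of positive definite matrices, with the following property. For any $x_1,\dots,x_k\in\mathbb R^d$, some $K$ in the family satisfies*
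$$
P(x_i+K^{1/2}Z\in N_k)\ge1-2^{-k},\qquad i=1,\dots,k.
$$
*All the matrices have eigenvalues at most 3 and satisfy $\log^*\operatorname{cond}(K)<C_0k$, for an absolute constant $C_0$.*

**Proof.** First let $d=2$, and put $\eta=2^{-k-3}$.

*A family of lines.* Given an integer $M\ge1$, let $c_j=(j-M)/(\eta M)$ for $0\le j\le3M$. For $a\in\{0,1\}^{3M+1}$, define
$$
f_a(t)=\sum_{j=0}^{3M}a_jg_j(t),\qquad g_j(t)=2^{-j}(1-tc_j).
$$
These are affine functions with $|f_a'|\le4/\eta$.

For $-\eta/2\le t\le0$, the factors $1-tc_j$ lie in $[1/2,2]$ and are nondecreasing in $j$. Hence $2g_0\ge1$ and $g_j\le2g_{j+1}$. Starting from any $y\in[0,1]$, subtract $g_0,g_1,\dots$ in turn whenever the result is nonnegative. By induction, the remainder after step $j$ lies in $[0,g_j]$. Thus every point of $R=[-\eta/2,0]\times[0,1]$ is within vertical distance $2^{1-3M}$ of one of the lines.

Away from $R$, the lines occupy little area. Let
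$$
\Gamma=\{(t,y):\ \eta\le|t|\le2/\eta,\ \ |y-f_a(t)|\le2^{2-3M}\text{ for some }a\}.
$$
For such $t$, choose $j\le2M$ with $|c_j-1/t|\le1/(\eta M)$. For $i>j$ we have $|1-tc_i|\le2(1+i-j)/(\eta^2M)$, so
$$
\sum_{i>j}|g_i(t)|\le 6\cdot2^{-j}/(\eta^2M).
$$
There are $2^{j+1}$ choices of $a_0,\dots,a_j$. The section of $\Gamma$ at $t$ therefore has length at most $24/(\eta^2M)+2^{4-M}$, and $\Gamma$ has area at most $C/(\eta^3M)$.

*One point.* Let $J\subseteq[0,1]$ be a dyadic interval of slopes, with length $\ell$ and midpoint $s_0$. Put $\beta=\eta\ell/16$ and apply the map $(t,y)\mapsto(t,s_0t+\beta y)$. All the lines now have slopes in the middle half of $J$.

Cover the unit square with at most $C/(\eta\beta)$ translates of the image of $R$. Let $N_J$ be the periodic extension of the union of the corresponding translates of the image of $\Gamma$. Its density is at most $C_1/(\eta^4M)$, where $C_1\ge1$ is absolute.

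Put $\ell'=\eta\beta2^{-3M}$. For every $x\in\mathbb R^2$ there is a dyadic interval $J'\subset J$ of length $\ell'$ such that
$$
x+(t,st+y)\in N_J\quad\text{whenever}\quad s\in J',\ \ 2\eta\le|t|\le1/\eta,\ \ |y|\le\ell'. \tag{3}
$$
Indeed, $x$ is within vertical distance $\beta2^{1-3M}$ of one of the translated lines. Take $J'$ to contain its slope. The change of slope and the displacement $y$ each add at most $\beta2^{-3M}$ to this distance.

*All $k$ points.* Set $\ell_0=1$ and
$$
M_i=\lceil C_1k2^k\eta^{-4}/\ell_{i-1}\rceil,\qquad \ell_i=\eta^22^{-3M_i-4}\ell_{i-1}.
$$
Let $N_k$ be the union, over $1\le i\le k$ and over the $1/\ell_{i-1}$ dyadic intervals $J$ of length $\ell_{i-1}$, of the sets $N_J$ built with $M=M_i$. It is a locally finite union of polygons, of density at most $2^{-k}$.

Apply (3) successively to $x_1,\dots,x_k$, obtaining intervals $J_1\supset\dots\supset J_k$. Let $s$ be the midpoint of $J_k$, and let $K$ be the covariance matrix of $(Z_1,\,sZ_1+\eta\ell_kZ_2)$, where $Z_1,Z_2$ are independent standard normal variables. By (3), the kernel at each $x_i$ gives the complement of $N_k$ mass at most
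$$
P(|Z_1|<2\eta)+2P(|Z_1|>1/\eta)\le2\eta+2\eta^2\le2^{-k}.
$$

We have $\operatorname{tr}K\le3$ and $\det K=(\eta\ell_k)^2$. The numbers $z_i=\max\{1/\ell_i,\,C_1k2^k\eta^{-4}\}$ satisfy $z_i\le2^{2^{z_{i-1}}}$, and $\operatorname{cond}(K)\le9z_k^4$. This gives the bound on $\log^*\operatorname{cond}(K)$.

For $d>2$, use $N_k\times\mathbb R^{d-2}$ and $K\oplus \mathrm{Id}_{d-2}$. The condition number is unchanged, because $K_{11}=1$ lies between the eigenvalues of $K$. $\Box$

**Theorem 1** *Let $d\ge2$, and label the classes so that $p=P(Y=1)\ge1/2$. The following hold for every $\nu$ with a feature density, with tuning rules that use the same matrix for both classes.*

*(a) If $3\le k\le n$ and $C_0k\le\log^*\kappa$, then for every $h>0$ there are a fixed regular classifier and a tuning rule in $\mathcal K(\kappa,h)$ with $E[\hat\varepsilon_n^{\,br}-\varepsilon_n]\le-k/(10n)$.*

*(b) Let $h_n>0$ be arbitrary and suppose that $\limsup(\log^*\kappa_n)/n>0$. There are a regular rule of VC dimension at most one and tuning rules in $\mathcal K(\kappa_n,h_n)$ with $\liminf E[\hat\varepsilon_n^{\,br}-\varepsilon_n]<0$.*

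*(c) If $\log^*\kappa_n\ge C_0n$ for all $n$, then for any $\delta>0$ the rules in (b) can be chosen so that $\varepsilon_n\ge p-\delta$ for all $n$, while $\limsup E[\hat\varepsilon_n^{\,br}]\le\delta$.*

**Proof.** For an integer $q$, let $\gamma(q)$ be the supremum of the total variation distance between $\nu$ and the law of $(X+K^{1/2}Z,Y)$, over fixed $K$ with eigenvalues at most $3/q^2$. Continuity of translation in $L^1$ gives $\gamma(q)\to0$. Also, $P(X\in q^{-1}N_k)$ tends to the density of $N_k$ as $q\to\infty$. This is clear for continuous, compactly supported feature densities, and follows in general by $L^1$ approximation.

Let $O\supseteq q^{-1}N_k$ be a fixed Borel set, and let $\psi_n$ be its indicator. Apply Lemma 1 to the points $qY_iX_i$, $i\le k$. Take the first suitable $K$ in the family, and use the kernel $q^{-2}K$. There are three kinds of contribution to the estimator.

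- If $i>k$, the kernel is independent of $(X_i,Y_i)$. The expected contribution is at most $\varepsilon_n+\gamma(q)$.
- If $i\le k$ and $Y_i=1$, the contribution is at most $2^{-k}$.
- If $i\le k$ and $Y_i=0$, the kernel equals the one computed with the $i$th point set to zero, which is independent of $(X_i,Y_i)$. The expected contribution on this event is at most $P(X\in O,Y=0)+\gamma(q)$.

Since $\varepsilon_n=P(X\in O,Y=0)+P(X\notin O,Y=1)$, we obtain
$$
E[\hat\varepsilon_n^{\,br}]\le\varepsilon_n-\frac kn\Big(P(X\notin O,Y=1)-2^{-k}\Big)+\gamma(q). \tag{4}
$$

For (a), take $O=q^{-1}N_k$ with $q$ so large that $P(X\in O)\le2^{1-k}$, $3/q^2\le h^2$ and $\gamma(q)\le1/(40n)$. The parenthesis in (4) is at least $1/2-3\cdot2^{-k}\ge1/8$.

For (b), fix $0<\delta\le1/4$. Choose $a\in(0,1]$ and an infinite set $D$ of sample sizes such that $k_n=\lceil an\rceil$ satisfies $C_0k_n\le\log^*\kappa_n$ on $D$, and $\sum_{n\in D}2^{1-k_n}\le\delta$. For $n\in D$, choose $q_n\ge\max(n,\sqrt3/h_n)$ with $P(X\in q_n^{-1}N_{k_n})\le2^{1-k_n}$. Let $\psi_n$ be the indicator of
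$$
O_n=\bigcup_{m\in D,\ m\le n}q_m^{-1}N_{k_m}.
$$
These sets are nested and have null boundaries, so the rule is regular and has VC dimension at most one. Moreover, $P(X\in O_n)\le\delta$. By (4), the upper limit of the bias along $D$ is at most $-a(p-\delta)$.

For (c), take $a=1$ and let $D$ contain all large $n$. Then (4) gives $E[\hat\varepsilon_n^{\,br}]\le\delta+2^{-n}+\gamma(q_n)$. $\Box$

For example, suppose that $Y$ is a fair coin independent of $X$. Every classifier has error $1/2$, yet the tuned estimate can have limiting mean below $0.01$. The rule and the distribution satisfy all the hypotheses of [2, Thm. 2]. Only the choice of kernel differs.

### 3.2 A Maximal Inequality for Gaussian Kernels

We now show that the tower of exponentials in Lemma 1 is unavoidable. In this subsection $d=2$, and we work on a product of $n$ square tori of arbitrary sides, with the uniform distribution. On the character of frequency $\xi=(\xi_1,\dots,\xi_n)$, the operator $T_K$ acts as multiplication by
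$$
\exp(-\operatorname{tr}(KS_\xi)),\qquad S_\xi=2\pi^2\sum_{i=1}^n\xi_i\xi_i^T.
$$
The matrix $S_\xi$ is $2\times2$ for every $n$, which is why the Fourier estimates below do not depend on $n$.

For linearly independent $u,v\in\mathbb R^2$, let $\mathcal C(u,v)$ consist of the matrices
$$
K=\alpha^2uu^T+\beta^2vv^T+r\alpha\beta(uv^T+vu^T),\qquad\alpha,\beta\ge0,\quad0\le r\le1.
$$
For $0<\tau\le1/2$, let $\mathcal B(u,v,\tau)$ be the subset with $r\le1-\tau$. Let $\pi K$ be obtained from $K$ by replacing $r$ with $\min(r,1-\tau)$.

**Lemma 2** *For every real trigonometric polynomial $F$,*
$$
\Big\|\sup_{K\in\mathcal B(u,v,\tau)}|T_KF|\Big\|_2\le C\log(1/\tau)\,\|F\|_2. \tag{5}
$$
*If $u^TS_\xi v\ge0$ for every frequency $\xi$ of $F$, then*
$$
\Big\|\sup_{K\in\mathcal C(u,v)}|T_KF-T_{\pi K}F|\Big\|_2\le C\tau\|F\|_2. \tag{6}
$$

**Proof.** If $\alpha\beta=0$, then $K$ does not depend on $r$. Otherwise write $\alpha^2=e^{p+q}$ and $\beta^2=e^{p-q}$. Fix $r<1$ and put $\phi(p,q)=\partial_rT_KF$.

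Frequencies with $u^TS_\xi v=0$ do not contribute to $\phi$. For any other frequency, let
$$
\gamma=\frac{u^TS_\xi v}{\sqrt{(u^TS_\xi u)(v^TS_\xi v)}}\in[-1,1].
$$
After a translation of $(p,q)$ depending on $\xi$, its multiplier in $\phi$ is
$$
\mu(p,q)=-\gamma e^p\exp(-e^pw(q)),\qquad w(q)=\cosh q+r\gamma.
$$
Put $t=1-r$ in general, and $t=1$ under the hypothesis of (6). In both cases $w\ge t+q^2/2$ and $(w')^2\le w(w+2)$. Let subscripts denote partial derivatives. Integrating first in $p$ gives
$$
\iint(\mu^2+\mu_p^2)\le C\int w^{-2}\,dq\le Ct^{-3/2},\qquad
\iint(\mu_q^2+\mu_{pq}^2)\le C\int (w')^2w^{-4}\,dq\le Ct^{-5/2}.
$$
Since $\phi$ vanishes as $|p|+|q|\to\infty$,
$$
\sup_{p,q}\phi^2\le\iint|\partial_p\partial_q(\phi^2)|\le2\iint\big(|\phi\,\phi_{pq}|+|\phi_p\phi_q|\big).
$$
Taking expectations and using Cauchy–Schwarz and Parseval, we get
$$
\Big\|\sup_{\alpha,\beta}|\partial_rT_KF|\Big\|_2\le Ct^{-1}\|F\|_2.
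$$
For (5), integrate over $0\le r\le1-\tau$ and use (2) at $r=0$. For (6), integrate over $1-\tau\le r<1$. $\Box$

The next lemma concerns many functions that are each rarely large. A union bound would lose a power of the parameter $b$. Bounded differences reduce the loss to an additive constant and a small multiple of $\sqrt n$.

**Lemma 3** *Let $m\ge2$ be an integer, $b\ge\max(m,6)$ and $N\ge b^{6m}$. Let $H_1,\dots,H_N\ge0$ be functions of the same $n$ independent variables, with bounded differences and $EH_j^2\le bn/N$. Then*
$$
E\max_jH_j\le1+C\sqrt{n/m}\,\log b.
$$

**Proof.** We begin with a standard variance argument (compare [16, Ch. 3]). Let $H$ have bounded differences in $\ell$ independent variables, and suppose $P(H>s)\le1/2$. For $\phi=(H-s)_+$, the Efron–Stein inequality gives $\operatorname{Var}\phi\le\ell P(H>s)$. Cauchy–Schwarz gives $(E\phi)^2\le P(H>s)E\phi^2$. Hence $E\phi^2\le2\ell P(H>s)$, and so
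$$
P(H>s+2\sqrt\ell)\le\tfrac12P(H>s),\qquad E(H-s)_+\le\sqrt{2\ell}\,P(H>s). \tag{7}
$$

Now let $H$ be one of the $H_j$. With $s=\sqrt n/b$ and $\rho=b^3/N$, we have $P(H>s)\le\rho$. Split the variables into $m$ blocks, possibly empty, of size at most $\ell=\lceil n/m\rceil$. Let $B_i$ be the event that the conditional probability of $\{H>s\}$, given the variables outside block $i$, exceeds $1/2$.

The event $B_i$ does not depend on block $i$, and $P(B_i)\le2\rho\le b^{-4m}$. The Loomis–Whitney inequality gives
$$
P\Big(\bigcap_{i=1}^mB_i\Big)\le(2\rho)^{m/(m-1)}\le2\rho b^{-4}.
$$

Put $t=\min\{\ell,\,2\sqrt\ell\,\lceil5\log_2b\rceil\}$. Outside $B_i$, the conditional probability of $\{H>s+t\}$ is at most $b^{-5}$ times that of $\{H>s\}$. If $t<\ell$, this follows by iterating (7). If $t=\ell$, some value of the block gives $H\le s$, so every value gives $H\le s+\ell$. Consequently,
$$
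P(H>s+t)\le2\rho b^{-4}+m\rho b^{-5}\le\frac3{bN}.
$$
Thus $P(\max_jH_j>s+t)\le3/b\le1/2$. Applying (7) to the maximum gives
$$
E\max_jH_j\le s+t+3\sqrt{2n}/b.
$$
Finally, $t\le1$ if $n\le m$, and $t\le C\sqrt{n/m}\log b$ otherwise. $\Box$

**Theorem 2** *If $F$ has bounded differences on a product of $n$ two-dimensional square tori, then*
$$
E\sup_{\operatorname{cond}(K)\le\kappa}T_KF\le EF+C\big(\sqrt n+\log^*\kappa\big).
$$

**Proof.** Fejér means of $F$ have bounded differences, have the same expectation, and converge to $F$ in $L^1$. Their images under $T_K$ converge pointwise for every positive definite $K$. By Fatou's lemma, we may assume that $F$ is a trigonometric polynomial. We may also assume $EF=0$, so that $\|F\|_2^2\le n$.

*A tree of directions.* Write $u_\theta=(\cos\theta,\sin\theta)^T$. Choose $\theta_\xi\in[0,\pi)$, as a function of $S_\xi$, so that $u_{\theta_\xi}$ is an eigenvector for the smallest eigenvalue of $S_\xi$. Define a measure on $[0,\pi)$ by
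$$
\lambda=\text{Lebesgue measure}+\frac1n\sum_\xi|\hat F(\xi)|^2\delta_{\theta_\xi}.
$$
Level 1 of the tree consists of $(0,\pi/2)$ and $(\pi/2,\pi)$. Split each open interval at a $\lambda$-median into two open children. Level $k$ then consists of $2^k$ intervals $I$ with $\lambda(I)\le2^{3-k}$. If $F_I$ is the part of $F$ with $\theta_\xi\in I$, then
$$
|I|\le2^{3-k},\qquad\|F_I\|_2^2\le2^{3-k}n. \tag{8}
$$

For $I=(a,b)$, every frequency of $F-F_I$ satisfies $u_a^TS_\xi u_b\ge0$. Indeed, $S_\xi$ is a nonnegative combination of the identity and $ww^T$, where $w$ is a unit vector orthogonal to $u_{\theta_\xi}$. Since $u_a^Tu_b\ge0$, a negative value would force $w^Tu_\theta$ to change sign on $I$, and then $\theta_\xi\in I$.

For $I=(a,b)$ at level $k$, set $\mathcal C_I=\mathcal C(u_a,u_b)$ and $\mathcal B_I=\mathcal B(u_a,u_b,2^{-k})$. The positive semidefinite matrices of trace one form a disk with boundary $\{u_\theta u_\theta^T\}$, and $\mathcal C_I$ is the cone over the circular segment with arc $I$. If $I',I''$ are the children of $I$, it follows that
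$$
\mathcal C_I=\mathcal T_I\cup\mathcal C_{I'}\cup\mathcal C_{I''},
$$
where $\mathcal T_I$ is the cone over an inscribed triangle and so has three generators.

A positive definite matrix in $\mathcal C_I$ is a nonnegative combination of matrices $u_\theta u_\theta^T$ with $\theta\in[a,b]$. Its smallest eigenvalue is at most $|I|^2$ times its trace, so its condition number is at least $1/(2|I|^2)$. By (8), every $K$ with $\operatorname{cond}(K)\le\kappa$ therefore lies in some $\mathcal T_I$ of level less than $L=\lceil\log_2\kappa\rceil+4$.

*One level.* Define
$$
U_I=\sup_{K\in\mathcal B_I}T_KF,\qquad
W_I=\sup_{K\in\mathcal T_I\cup\mathcal B_{I'}\cup\mathcal B_{I''}}T_KF,\qquad D_I=(W_I-U_I)_+.
$$
For $K\in\mathcal C_I$ we have $T_KF-U_I\le T_KF-T_{\pi K}F$, where $\pi$ is the map onto $\mathcal B_I$. Split $F=F_I+(F-F_I)$. Bound the first part by (2) and (5), and the second by (6). For $I$ at level $k$, this gives
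$$
\|D_I\|_2\le Ck\|F_I\|_2+C2^{-k}\|F\|_2\le Ck\,2^{-k/2}\sqrt n. \tag{9}
$$

*Many levels at once.* Let $G_k$ be the maximum of the two functions $U_I$ of level 1 and of all $W_I$ of level less than $k$. Then $G_k$ is nondecreasing in $k$, it dominates every $U_I$ of level $k$, and $G_L$ dominates the supremum in the theorem.

For $k<k'$ and $I$ at level $k$, let
$$
H_I=\Big(\max_{J\subseteq I,\ \operatorname{level}(J)<k'}W_J-U_I\Big)_+.
$$
Then $G_{k'}\le G_k+\max_IH_I$, and $H_I/2$ has bounded differences. Since $W_J\le U_J+D_J$ and $U_J\le W_{\operatorname{parent}(J)}$,
$$
H_I\le\sum_{l=k}^{k'-1}\ \max_{J\subseteq I,\ \operatorname{level}(J)=l}D_J.
$$
The maximum at level $l$ has $2^{l-k}$ terms. Bounding it by the square root of the sum of squares and using (9), we get
$$
EH_I^2\le C(k')^4\,2^{-k}n.
$$

Choose
$$
N=2^k,\qquad m=\lfloor k^{3/4}\rfloor,\qquad b=2^{k^{1/4}/6},\qquad k'=\lfloor b^{1/5}\rfloor.
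$$
For $k$ at least an absolute constant $k_0$, Lemma 3 applies to the functions $H_I/2$ and yields
$$
EG_{k'}\le EG_k+2+C\sqrt n\,k^{-1/8}. \tag{10}
$$
Increase $k_0$ so that, for $k\ge k_0$, we have $k'\ge2k$ and two iterations of $k\mapsto k'$ exceed $2^k$. By (2) and (5), $EG_{k_0}\le C\sqrt n$. Starting from $k_0$, level $L$ is passed within $2\log^*L+2$ iterations of (10). The terms $k^{-1/8}$ along the way have a bounded sum. Hence $EG_L\le C(\sqrt n+\log^*\kappa)$. $\Box$

### 3.3 Exact Rate and Consistency in the Plane

Let $R_n(V,\kappa,h)$ be the supremum of the root mean-square error $\big(E[(\hat\varepsilon_n^{\,br}-\varepsilon_n)^2]\big)^{1/2}$ over classification rules of VC dimension at most $V$ and tuning rules in $\mathcal K(\kappa,h)$. The distribution $\nu$ is held fixed. This quantity is nondecreasing in $h$.

**Theorem 3** *Let $d=2$, and let $\nu$ be any distribution with a feature density.*

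*(a) For every family $\mathcal A$,*
$$
E\Delta_n(\kappa,h)\le E\Delta_n^r+\omega(h)+C\Big(\frac1{\sqrt n}+\frac{\log^*\kappa}n\Big).
$$

*(b) For all $n,V,\kappa\ge1$, up to absolute constant factors,*
$$
\lim_{h\to0}R_n(V,\kappa,h)\ \asymp\ \min\Big\{1,\ \sqrt{\frac Vn}+\frac{\log^*\kappa}n\Big\}.
$$

*(c) Let $h_n\to0$. We have $\hat\varepsilon_n^{\,br}-\varepsilon_n\to0$ a.s. for every rule of finite VC dimension and all tuning rules in $\mathcal K(\kappa_n,h_n)$ if and only if $\log^*\kappa_n=o(n)$. The same criterion holds for asymptotic unbiasedness.*

**Proof.** (a) Work in the wrapped model, conditionally on the cubes and labels. The function $F=n\tilde\Delta_n^r$ has bounded differences. Let $T_K^{(y)}$ smooth only the points of class $y$. By Jensen's inequality and positivity,
$$
n\tilde\Delta_n\le\sup_{K_0,K_1}T^{(0)}_{K_0}T^{(1)}_{K_1}F\le\sup_{K_0}T^{(0)}_{K_0}\Big(\sup_{K_1}T^{(1)}_{K_1}F\Big). \tag{11}
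$$
The inner supremum also has bounded differences. Apply Theorem 2 twice, each time holding the points of the other class fixed. Then use (1) and take the infimum over $\tilde\nu$.

(b) Since $n\Delta_n$ has bounded differences, $\|\Delta_n\|_2\le E\Delta_n+n^{-1/2}$. The upper bound follows from (a) and $E\Delta_n^r\le C\sqrt{V/n}$.

For the first term of the lower bound, we may assume $V\le n$. Divide the plane into $V+1$ slabs of equal probability. Consider the $2^V$ classifiers that are constant on each slab and zero on the last. Let $W_j$ be the centered sum of $(1-2Y_i)\mathbf 1(X_i\in\text{slab }j)$. Over these classifiers, the plain resubstitution deviation has range $n^{-1}\sum_{j\le V}|W_j|$.

The variance of $W_j$ satisfies $\sigma_j^2\ge n/(4V)\ge1/4$, and $EW_j^4\le3\sigma_j^4+4\sigma_j^2\le19\sigma_j^4$. Hölder's inequality gives $E|W_j|\ge\sigma_j/5$. The rule that selects the largest absolute deviation thus has mean absolute deviation at least $\frac1{20}\sqrt{V/n}$. With spherical kernels and $h\to0$, its bolstered estimate converges a.s. to plain resubstitution, so the same bound holds in the limit.

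For the second term, apply Theorem 1(a) with $k=\min\{n,\lfloor(\log^*\kappa)/C_0\rfloor\}$. If this $k$ is less than 3, then $\min\{1,(\log^*\kappa)/n\}\le C/n$, and the first lower bound suffices.

(c) If $\log^*\kappa_n=o(n)$, then $E\Delta_n(\kappa_n,h_n)\to0$ by (a). McDiarmid's inequality and the Borel–Cantelli lemma give a.s. convergence. Otherwise, Theorem 1(b) gives a bias that does not tend to zero. Since the deviation is bounded, this also excludes convergence in probability. $\Box$

## 4 Extensions

We now consider higher dimensions, first for structured kernels and then for full covariance matrices.

### 4.1 Naive-Bayes and Pairwise-Correlated Kernels

Suppose that the matrices are restricted to a fixed block-diagonal pattern with blocks of size one or two. Then $T_K$ is a product of operators, one for each block, and (11) can be iterated over the blocks. A block of size two is covered by Theorem 2. A block of size one costs at most $C\sqrt n$, by (2) applied to the centered function. Therefore, in any dimension,
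$$
E\Delta_n(\kappa,h)\le E\Delta_n^r+\omega(h)+Cd\Big(\frac1{\sqrt n}+\frac{\log^*\kappa}n\Big).
$$
If some block has size two, the matrices of Lemma 1 are admissible after permuting coordinates. The criterion of Theorem 3(c) then holds unchanged.

For diagonal matrices, the $\log^*\kappa$ term is absent. Fixing $h$ and then letting $h\to0$ shows that bolstering with one diagonal kernel per class is consistent for every rule of finite VC dimension, however the widths are chosen, provided they tend to zero a.s. For shrinking widths, this gives the conclusion of [2, Thm. 2] without regularity, and extends it to the calibrated Naive-Bayes kernels of [2].

### 4.2 Full Covariance Matrices

**Theorem 4** *In any dimension $d$, for a rule of VC dimension at most $V$,*
$$
E\Delta_n(\kappa,h)\le\omega(h)+C_{d,V}\Big(\frac1{\sqrt n}+\frac{\log\log(3\kappa)}n\Big).
$$

**Proof.** Constants in this proof may depend on $d$ and $V$. Assume $n\ge2$ and put $z=n\kappa$. By (1), we may work in the wrapped model, and we treat each label separately. Let $\zeta_i$ denote a training point together with its cube. Let $\mathcal F$ be the class of indicators of the events in $\mathcal A$, restricted to the given label. We must show
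$$
E\sup_{f\in\mathcal F,\ \operatorname{cond}(K)\le\kappa}\Big|\sum_i\big(T_Kf(\zeta_i)-Ef\big)\Big|\le C\big(\sqrt n+\log\log(3\kappa)\big). \tag{12}
$$

We use the following bound. If $\epsilon\le n^{-2}$ and $\mathcal R$ consists of at most $\epsilon^{-B}$ functions with values in $[0,1]$ and means at most $\epsilon$, then
$$
E\max_{r\in\mathcal R}\sum_ir(\zeta_i)\le2B+2. \tag{13}
$$
Indeed, for $e^\theta=\epsilon^{-1/2}$ we have $E\exp(\theta\sum_ir(\zeta_i))\le\exp(n\sqrt\epsilon)\le e$. Summing over $\mathcal R$ and applying Jensen's inequality gives (13).

Three reductions, each costing at most $C$ in (12), leave a subclass of at most $z^C$ functions.

*Shapes.* Among admissible matrices normalized to have largest eigenvalue one, take a net of radius $1/(Cn\kappa)$. This gives at most $z^C$ rays $\{tB:t>0\}$. By Pinsker's inequality, every admissible Gaussian kernel is within $1/n$ in total variation of a kernel on one of these rays. We restrict to these rays.

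*Sets.* For an integer $M\ge n^2$, let $\Phi$ be the supremum of $\sum_i|f-f'|(\zeta_i)$ over $f,f'\in\mathcal F$ with $E|f-f'|\le1/M$. Add $M$ independent points to the sample. If $\Phi\ge m$, a witnessing symmetric difference misses all the new points with conditional probability at least $1/4$. Sauer's lemma and exchangeability give, for $m=4V+4$,
$$
P(\Phi\ge m)\le4(M+n+1)^{2V}(n/M)^m\le CM^{-2}.
$$
Hence $\|(\Phi-m)_+\|_2\le Cn/M$. Apply (2) on each ray, and take $M$ to be a sufficiently large fixed power of $\lceil z\rceil$. Then $E\sup_KT_K\Phi\le C$ over all the rays. Since $|\sum_iT_K(f-f')(\zeta_i)|\le T_K\Phi$ for such pairs, we may replace $\mathcal F$ by an $L^1$ net of radius $1/M$ and size at most $z^C$.

*Scales.* Fix a remaining $f$ and a ray, and write $T_t=T_{tB}$, with multipliers $e^{-t\lambda}$. We claim that, for $0<\epsilon<1/2$, the half-line $(0,\infty)$ is covered by $C\epsilon^{-4}$ intervals on each of which the pointwise oscillation of $T_tf$ has $L^2$ norm at most $C\epsilon$.

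Choose $0=\lambda_0<\lambda_1<\dots<\lambda_{l+1}=\infty$, with $1\le l\le C\epsilon^{-2}$, so that the part of $f$ with spectrum in each open gap has norm at most $\epsilon$. For $1\le j\le l$, cover $[\epsilon/\lambda_j,\,1/(\epsilon\lambda_j)]$ by $C\epsilon^{-2}$ intervals with endpoint ratio at most $1+\epsilon$. On these, integrate $\|\partial_tT_tf\|_2\le1/t$.

The remaining intervals have the form $(1/(\epsilon\lambda_{j+1}),\,\epsilon/\lambda_j)$. There, (2) controls the part of $f$ with spectrum in $(\lambda_j,\lambda_{j+1})$. The lower and upper parts have $t$-derivatives of norm at most $\lambda_j$ and $\lambda_{j+1}e^{-t\lambda_{j+1}}$, and each integrates to at most $\epsilon$. This proves the claim.

Take $\epsilon$ to be a small constant times $z^{-2}$, and apply (13) to all the oscillation functions. We may then keep one scale from each interval.

*Chaining.* The whole class $\{T_Kf\}$ has $L^2$ covering numbers at most $(2/\epsilon)^C$, independently of $\kappa$. To see this, first cover $\mathcal F$, using that $T_K$ is a contraction. For fixed $f$, Parseval's identity gives a measure $\rho_f$ of mass at most one with
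$$
\|T_Kf-T_{K'}f\|_2^2=\int\big(e^{-2\pi^2\xi^TK\xi}-e^{-2\pi^2\xi^TK'\xi}\big)^2d\rho_f(\xi).
$$
The multipliers are a monotone function of elements of a finite-dimensional vector space. They form a VC-subgraph class, which gives the covering bound.

Take nets of radii $\epsilon_j=n^{-2^{j+1}}$, from $j=0$ to the first $j$ with $\epsilon_j\le z^{-2}$. There are at most $C\log\log(3\kappa)$ of them. Project the remaining $z^C$ functions onto the finest net, and each net onto the next coarser one. By (13), each of these layers costs at most $C$. For the net of radius $n^{-2}$, dyadic chaining with Bernstein's inequality gives
$$
C\sum_{1\le j\le2\log_2n+1}\big(2^{-j}\sqrt{nj}+j\big)\le C\sqrt n.
$$
This proves (12). $\Box$

Apart from the smoothing term $\omega(h)$, the rate $n^{-1/2}$ therefore survives arbitrary tuning whenever $\kappa\le\exp(\exp\sqrt n)$. As in Theorem 3(c), the estimator is consistent whenever $h_n\to0$ and $\log\log(3\kappa_n)=o(n)$.

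## 5 Conclusions

Finite VC dimension, regular decision boundaries and shrinking kernels do not make tuned bolstered resubstitution consistent, even when only one $2\times2$ matrix is tuned. In the plane, the worst-case cost of tuning beyond the usual VC term is exactly of order $(\log^*\kappa)/n$. Inconsistency therefore requires a condition number that is a tower of exponentials of height proportional to the sample size. The classifiers in the lower bound are artificial, and the constants have not been optimized, so the practical content is in the upper bounds: they justify any method of fitting one narrow kernel per class whose condition number is not astronomically large. For full covariance matrices in dimension $d\ge3$, the dependence on $\kappa$ lies between $\log^*\kappa$ and $\log\log\kappa$, and we leave its exact order open.

## Appendix: Background on Maximal and Concentration Inequalities

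*Stein's maximal theorem* [15, Ch. III]. Let $(T_t)$ be a strongly continuous semigroup of self-adjoint, positivity-preserving operators on $L^2$ that fix constants and contract every $L^p$. Then $\|\sup_{t>0}|T_tF|\|_2\le C\|F\|_2$, with an absolute constant.

*Efron–Stein and McDiarmid inequalities* [16]. Let $F$ be a function of $n$ independent variables, and let $F_i'$ be obtained by resampling the $i$th. Then $\operatorname{Var}F\le\sum_iE(F-F_i')_+^2$. If $F$ has bounded differences, then $P(|F-EF|>t)\le2e^{-2t^2/n}$.

*Bernstein's maximal inequality* [16]. For $N$ centered functions bounded by a constant, with variances at most $\sigma^2$, the expected largest absolute sum over $n$ i.i.d. points is at most $C\big(\sigma\sqrt{n\log(2N)}+\log(2N)\big)$.

*Loomis–Whitney inequality* [17, 18]. On a product of $m\ge2$ probability spaces, if $B_i$ does not depend on coordinate $i$, then $P(\bigcap_iB_i)^{m-1}\le\prod_iP(B_i)$.

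*VC classes* [19, Secs. 2.6 and 2.14]. A class of VC dimension at most $V$ has at most $(n+1)^V$ traces on $n$ points and satisfies $E\Delta_n^r\le C\sqrt{V/n}$. A VC-subgraph class bounded by one has covering numbers at most $(2/\epsilon)^C$, for $0<\epsilon\le1$, in $L^2$ of every probability measure, with $C$ depending only on its VC dimension. Finite-dimensional vector spaces of functions are VC-subgraph, and so are their compositions with a fixed monotone function.
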